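# Kiefer–Wolfowitz Bounds for Data-driven Predictive Control of Linear Systems with Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the predictive controller of Teutsch and Leibold, the constraint tightening due to data uncertainty is proportional to the largest coefficient norm needed to write a regressor as a combination of recorded ones. We ask how small this norm can be when the experiment must respect the constraints too. We consider minimal linear systems of order $n$ with $m$ inputs, symmetric polytopic constraints, and length-$L$ windows of trajectories that satisfy the constraints at all times. Experiments are designed from the model, and their length $T$ tends to infinity.

If the experiment must satisfy each constraint in mean square, the optimal limit of $T$ times the squared norm is at most $(2n+\sqrt{mL})^2$. This constant is the exact worst case when $mL$ is a perfect square, and exact up to replacing $mL$ by $mL-1$ otherwise. Freely chosen windows would give at most $n+mL$. For hard constraints we prove the bound $O(m(n+mL)^2)$, which has the optimal order for fixed $m$ and $L=O(n)$. Its proof extends the peak-gain inequality of Boyd and Doyle to symmetric state and output constraints: every safe window is a combination of safe sinusoids with total weight $O(n+L)$.

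## 1. Introduction

Data-driven predictive control (DPC) predicts by combining the columns of a Hankel matrix of recorded data [2]. When the data are disturbed, the accuracy of a prediction depends on the size of the coefficients. Teutsch and Leibold [1] make this explicit. The part of their constraint tightening that accounts for data uncertainty is proportional to a constant $\gamma_v$, which bounds the least coefficient norm over the constraint set [1, Asm. 4(c), Lem. 1]. They compute $\gamma_v$ from given data.

In practice the constraints enter twice: they determine which regressors must be represented, and they limit the experiment. This raises the question of how small the constant can be made.

If the $T$ columns could be chosen freely, the theorem of Kiefer and Wolfowitz [3] would give the answer. The optimal squared norm would be asymptotically $d/T$, where $d$ is the dimension of the regressors, whatever the shape of the constraint set. The columns of a Hankel matrix, however, belong to one trajectory, which may be able to visit an extreme regressor only rarely.

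Input design for dynamical systems has frequency-domain equivalence theorems [4], worst-case designs under constraints [5], and recent versions for data-driven reachability and set-membership identification [6, 7]. Quantitative persistency of excitation bounds the singular values of data matrices with system-dependent constants [8]. We know of no bound on the quantity above that depends on the dimensions alone.

The closest result is the inequality $\|g\|_{\ell^1}\le(2n+1)\|g\|_{H_\infty}$ of Boyd and Doyle [9] for stable scalar systems of order $n$. In the present terms, it treats one direction in regressor space and one input constraint.

In this work, we find one experiment that serves all directions under arbitrary symmetric polytopic constraints. We restrict attention to regressors of safe trajectories, and to long experiments designed from the model. Under mean-square constraints, an explicit construction achieves $(2n+\sqrt{mL})^2$ in place of $d$. We show that this is essentially the exact worst case, so the dynamics can square the Kiefer–Wolfowitz constant. Under hard constraints, replacing the constraint set by an ellipsoid loses a factor equal to the number of input and output channels. A rank argument in the frequency domain removes the dependence on the number of outputs.

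*Organization:* Section 2 defines the problem, and Section 3 states the results. Section 4 solves an example, Section 5 discusses limitations, and Section 6 concludes. Proofs are in the appendices.

*Notation:* Stacking is denoted by $\mathrm{col}(\cdot)$, the conjugate transpose by $^*$, and the imaginary unit by $\mathrm i$. The norm $\|\cdot\|$ is Euclidean, and $\|a\|_Q^2=a^*Qa$. The letter $c$ denotes positive universal constants that may change between occurrences.

## 2. Problem Setup

The system considered in [1] is
$$y_t=\Phi\xi_t+\Psi u_t+d_t,\qquad u_t=K\xi_t+v_t,\tag{1}$$
where $\xi_t$ stacks the last $T_{\mathrm p}$ inputs and outputs, $d_t$ is a disturbance, and $v_t$ is free. Disturbances return in Corollary 1. Until then, we work with a realization of the transfer function from $u$ to $y$,
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\tag{2}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $w_t=\mathrm{col}(u_t,y_t)\in\mathbb R^q$.

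**Assumption 1.** The realization (2) is controllable and observable. The constraint set $\mathbb W=\{w:|g_k^\top w|\le1,\ k=1,\dots,r\}$ is bounded.

This assumption holds throughout. Stability is not required, and state constraints are covered by adding outputs. We put $\|a\|_{\mathbb W}=\max_k|g_k^\top a|$ for $a\in\mathbb C^q$.

Trajectories are defined on all of $\mathbb Z$. A real trajectory is *safe* if $w_t\in\mathbb W$ for all $t$. Its *windows* are $\varphi_t=\mathrm{col}(w_t,\dots,w_{t+L-1})$. Let $\mathbb K$ be the set of windows of safe trajectories. It is compact, convex and symmetric, with support function
$$\mathrm{pk}(z)=\max_{\varphi\in\mathbb K}z^\top\varphi .$$

An *experiment* is a real trajectory that vanishes for $t<0$. It yields the Hankel matrix $H_T=[\varphi_0\ \cdots\ \varphi_{T-1}]$ and the number
$$\gamma_T=\sup_{\varphi\in\mathbb K}\ \inf\{\|\alpha\|:H_T\alpha=\varphi\}.$$
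Comparing support functions gives
$$\gamma_T\le\gamma\iff \mathrm{pk}(z)\le\gamma\|H_T^\top z\|\quad\text{for all }z.\tag{3}$$

**Definition 1.** An experiment is *mean-square admissible* if $\limsup_T T^{-1}\sum_{t<T}(g_k^\top w_t)^2\le1$ for every $k$. The infimum of $\limsup_T T\gamma_T^2$ over these experiments is $\kappa_{\mathrm{ms}}$. The infimum over safe experiments (hard constraints) is $\kappa_{\mathrm h}$.

Clearly $\kappa_{\mathrm{ms}}\le\kappa_{\mathrm h}$. For columns chosen freely from $\mathbb K$, the corresponding value is $\dim\mathbb K\le n+mL$ by [3].

**Remark 1.** For $L=T_{\mathrm p}+1$ and zero disturbance, windows correspond linearly and bijectively to regressors $(\xi,v)$. Thus $\gamma_T$ is the constant $\gamma_v$ of [1], restricted to regressors of safe trajectories. The restriction is natural, since [1, Lem. 1] uses the bound only along predicted trajectories. Some restriction is also necessary. For $y_t=\epsilon u_{t-1}$ with unit boxes, every safe experiment has unrestricted constant $\gamma_v^2\ge1/(\epsilon^2T)$.

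## 3. Method

We first reduce the problem to the choice of a Gram matrix. We then treat mean-square and chance constraints, prove a lower bound, and turn to hard constraints.

### 3.1. Sinusoidal Designs

Choose $K_0$ with $A+BK_0$ nilpotent and put $\ell=u-K_0x$. The trajectories are then exactly the sequences $w=M\ell$, where $M$ is a causal finite impulse response (FIR) filter and $\ell$ is arbitrary. By observability, an FIR filter recovers $x$ and $\ell$ from $w$. This has three consequences.

- The sequence $w$ is bounded, or square-summable, if and only if $\ell$ is.
- The frequency response $M(\omega)$ has rank $m$ for all $\omega$. Its image $\mathcal V_\omega\subset\mathbb C^q$ consists of those $a$ for which $ae^{\mathrm i\omega t}$ is a complex trajectory.
- Every window extends to a finitely supported trajectory, by truncating $\ell$. Hence $\mathbb K$ spans the space of all windows.

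For $a\in\mathcal V_\omega$, define
$$a^{[\omega]}=\mathrm{col}(a,e^{\mathrm i\omega}a,\dots,e^{\mathrm i(L-1)\omega}a),\qquad G(\omega,a)=\tfrac12\mathrm{Re}\big(a^{[\omega]}a^{[\omega]*}\big).$$
Consider finite sums $\sum_jG(\omega_j,a_j)$. Let $\mathcal G_{\mathrm{ms}}$ and $\mathcal G_{\mathrm h}$ be the closures of the sets of such sums that satisfy, respectively,
$$\max_k\tfrac12\sum_j|g_k^\top a_j|^2\le1,\qquad\sum_j\|a_j\|_{\mathbb W}^2\le1.\tag{4}$$
Both sets are compact and convex.

**Lemma 1.** Suppose that
$$\mathrm{pk}(z)^2\le\kappa\,z^\top\Gamma z\quad\text{for all }z.\tag{5}$$
If $\Gamma\in\mathcal G_{\mathrm{ms}}$, then $\kappa_{\mathrm{ms}}\le\kappa$. If $\Gamma\in\mathcal G_{\mathrm h}$, then $\kappa_{\mathrm h}\le\kappa$.

*Proof.* See Appendix A. ∎

### 3.2. Mean-Square and Chance Constraints

Put
$$\beta=2n+\sqrt{mL}.$$
We begin with a single quadratic constraint with weight $Q\succ0$. Let $\mathcal B$ be the Hilbert space of complex trajectories with finite energy $\sum_t\|w_t\|_Q^2$. The orthogonal complement of $\{w\in\mathcal B:x_0=0\}$ has dimension $n$ and consists of the minimum-energy trajectories through a given state. Let $e^1,\dots,e^n$ be an orthonormal basis of it, with Fourier transforms $\hat e^j(\omega)=\sum_te^j_te^{-\mathrm i\omega t}\in\mathcal V_\omega$. Let $a_1(\omega),\dots,a_m(\omega)$ be a $Q$-orthonormal basis of $\mathcal V_\omega$. The proposed design is
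$$\Gamma_Q=\frac1{\pi\beta}\int_{-\pi}^{\pi}\Big(\sqrt{L/m}\sum_{j=1}^mG(\omega,a_j(\omega))+2\sum_{j=1}^nG(\omega,\hat e^j(\omega))\Big)\,d\omega.\tag{6}$$
It spreads the fraction $\sqrt{mL}/\beta$ of the power evenly over frequency. Each minimum-energy trajectory receives the fraction $2/\beta$. We write $[\Gamma]_0$ for the leading $q\times q$ block of $\Gamma$.

**Lemma 2.** The matrix $\Gamma_Q$ is a limit of finite sums $\sum_jG(\omega_j,a_j)$, and $\mathrm{tr}(Q[\Gamma_Q]_0)=1$. Every real trajectory with $\sup_t\|w_t\|_Q\le1$ satisfies $(z^\top\varphi_0)^2\le\beta^2z^\top\Gamma_Qz$ for all $z$.

*Proof.* See Appendix B. ∎

Mixing these designs handles any number of facets without loss.

**Theorem 1.** Under Assumption 1,
$$\kappa_{\mathrm{ms}}\le\big(2n+\sqrt{mL}\big)^2 .$$

*Proof.* See Appendix C. ∎

With random phases, the same experiment satisfies individual chance constraints for the disturbed system.

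**Corollary 1.** Let Assumption 1 hold. Consider (1), started at rest, with a stabilizing gain $K$ and i.i.d. zero-mean sub-Gaussian disturbances. Let $\sigma^2$ be a variance proxy of $g_k^\top w_t$ for $v=0$, valid for all $k$ and $t$. Let $\varepsilon\in(0,1)$ satisfy
$$\rho^2:=\frac1{2\ln(1/\varepsilon)}-\sigma^2>0.$$
For every $\kappa>\beta^2/\rho^2$, there is a random input $v$, independent of the disturbances, such that:

(a) $\Pr[g_k^\top w_t>1]\le\varepsilon$ and $\Pr[g_k^\top w_t<-1]\le\varepsilon$ for all $k$ and $t$, with probabilities over input and disturbances;

(b) almost surely $\limsup_TT\gamma_T^2\le\kappa$, where $H_T$ contains the disturbed data.

*Proof.* See Appendix C. ∎

For $L=T_{\mathrm p}+1$, the regressor matrix of [1] is a linear image of $H_T$, so (b) also bounds its coefficients on safe regressors.

### 3.3. Lower Bound

**Theorem 2.** Let $n,m,L\ge1$ and $\epsilon>0$. Put $s=\sqrt{mL}$ if $mL$ is a perfect square, and $s=\sqrt{mL-1}$ otherwise. There is a stable single-output system with box constraints that satisfies Assumption 1 and
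$$\kappa_{\mathrm h}\ge\kappa_{\mathrm{ms}}\ge4n^2+4ns+mL-\epsilon.$$

*Proof.* See Appendix D. ∎

Thus the supremum of $\kappa_{\mathrm{ms}}$ equals $\beta^2$ when $mL$ is a square, and it always exceeds $(2n+\sqrt{mL-1})^2$. For a single-input single-output system with $T_{\mathrm p}=n$, the regressor has dimension $d=2n+1$. Free columns give the constant $d$, whereas the worst case of $\kappa_{\mathrm{ms}}$ is $(1+o(1))d^2$.

### 3.4. Hard Constraints

Lemma 2 relies on orthogonal projection. The next result needs no inner product.

**Proposition 1.** Consider complex solutions $s_t=(x_t,u_t)$, $t\in\mathbb Z$, of any linear recursion $x_{t+1}=\mathsf Ax_t+\mathsf Bu_t$ with state dimension $\nu$. Given a seminorm $|\cdot|_\circ$, let $\mathcal S$ be the set of solutions with $\sup_t|s_t|_\circ\le1$. Assume that $\mathcal S$ is uniformly bounded. For finitely many linear functionals $z_i$, put
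$$\mu_i(\omega)=\max\{|z_i(s_0)|:s\in\mathcal S,\ s_t=e^{\mathrm i\omega t}s_0\text{ for all }t\}.$$
Then
$$\sum_i\max_{s\in\mathcal S}|z_i(s_0)|^2\le c\,(\nu+1)^2\sup_\omega\sum_i\mu_i(\omega)^2 .$$

*Proof.* See Appendix E. ∎

Let $\mathbb S=\{\mathrm{Re}\,a^{[\omega]}:\omega\in\mathbb R,\ a\in\mathcal V_\omega,\ \|a\|_{\mathbb W}\le1\}$. These are the windows of the sinusoids that are safe for every phase.

**Theorem 3.** Under Assumption 1,
$$\mathrm{conv}\,\mathbb S\subset\mathbb K\subset c\,(n+L)\,\mathrm{conv}\,\mathbb S .$$
Among bounds that depend only on $n$ and $L$, linear growth in each of them is necessary.

**Theorem 4.** Under Assumption 1,
$$\kappa_{\mathrm h}\le\min\big\{c\,m(n+mL)^2,\ 2q\beta^2\big\}.$$

*Proof of Theorems 3 and 4.* See Appendix F. ∎

Together with Theorem 2, the first bound shows that the worst case of $\kappa_{\mathrm h}$ has order $n^2$ for fixed $m$ and $L=O(n)$, however many outputs are constrained. The second gives the order $n^2+L$ for fixed $q$.

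## 4. Evaluation

The following example can be solved in closed form. Take
$$y_{t+1}=ay_t+(1-a)u_t,\qquad\tfrac12\le a<1,$$
with $|u_t|,|y_t|\le1$ and $L=1$. Then $\mathbb K=[-1,1]^2$ and $\beta^2=9$. Put $\lambda=(1-a)/(1+a)$.

Independent random inputs $\pm1$ give the limiting Gram matrix $\mathrm{diag}(1,\lambda)$. Hence $T\gamma_T^2\to2/(1-a)$, which is unbounded as $a\to1$.

Now hold $u=1$ for the fraction $p=a/(1+2a)$ of the time and alternate its sign for the rest, in long blocks. The steady-state windows are $(1,1)$ and $\pm(1,-\lambda)$. Since
$$(1,-1)=-a(1,1)+(1+a)(1,-\lambda),$$
the corner $(1,-1)$ has the value $a^2/p+(1+a)^2/(1-p)=(1+2a)^2$. The corner $(1,1)$ has the value $1/p$, which is no larger.

No experiment does better. The signal $au_t-(1+a)y_t$ has peak $1+2a$ on $\mathbb K$. It is an all-pass image of $u$, so its mean square is at most one. By (3),
$$\kappa_{\mathrm{ms}}=\kappa_{\mathrm h}=(1+2a)^2 .$$
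For $a=0.99$, this is $8.88$. Random inputs give $200$, and free columns would give $2$.

## 5. Discussion

The designs use the model, so they are benchmarks for methods that learn while experimenting. The lower bound holds even when the model is known. The results are asymptotic, and the time needed to approach the limit depends on the system. They concern the data and make no claim about the closed loop of [1].

Symmetry can be relaxed at a price. If $-\mathbb W\subset a\mathbb W$, then $\mathbb W\subset a(\mathbb W\cap-\mathbb W)$, and Theorem 4 holds with an extra factor $a^2$. Some factor is necessary. For an integrator with $u\in[-1/a,1]$ and $|y|\le1$, safe inputs have mean zero and thus mean square at most $1/a$. This gives $\kappa_{\mathrm h}\ge a$.

We have not determined the optimal dependence of $\kappa_{\mathrm h}$ on $m$. It does differ from that of $\kappa_{\mathrm{ms}}$, as the following example shows. Let $m=n^2$, $L=1$ and $y=x$, and let $A$ be the cyclic shift. For large $n$, a matrix $B$ with random entries $\pm n^{-1/2}$ has full row rank with high probability. Also with high probability, the columns of all $A^tB$, $0\le t<n/2$, have pairwise inner products of modulus at most $\eta=c\sqrt{\ln n/n}$.

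Impose $\|u\|_1\le1$, and constrain $y$ to a symmetric polytope between the Euclidean balls of radii $1$ and $2$. Each input coordinate has peak one. Over $\tau\le n/2$ steps, a safe experiment satisfies $\sum\|u_t\|^2\le16+\eta\tau^2$. Taking $\tau=\lceil\eta^{-1/2}\rceil$ and summing the square of (3) over the input coordinates gives $\kappa_{\mathrm h}\ge c\,m(n/\ln n)^{1/4}$. In contrast, $\kappa_{\mathrm{ms}}\le9m$.

## 6. Conclusion

Under symmetric constraints, one long experiment can represent every safe window with coefficients bounded in terms of the dimensions alone. For mean-square constraints, the Kiefer–Wolfowitz bound $n+mL$ becomes $(2n+\sqrt{mL})^2$, and this is essentially exact. For hard constraints and fixed $m$, the worst case is still quadratic in the system order when $L=O(n)$.

## Appendix A. Proof of Lemma 1

All Gram matrices considered here vanish on the orthogonal complement of the window space. By (5), $\Gamma$ is positive definite on that space. Hence every such matrix sufficiently close to $\Gamma$ dominates $(1-\epsilon)\Gamma$. By (3), it suffices to find admissible experiments for which $\lim_TT^{-1}H_TH_T^\top$ is arbitrarily close to $\Gamma$.

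We may therefore assume that $\Gamma=\sum_jG(\omega_j,a_j)$, with $a_j\ne0$ and strict inequality in the relevant part of (4). By conjugation and continuity of $M(\omega)$, we may also assume that the frequencies are distinct and lie in $(0,\pi)$.

Write $a_j=M(\omega_j)\ell_j$. Take an envelope $\theta_t\in[0,1]$ that vanishes for $t<0$ and has increments of modulus at most $\delta$. Applying $M$ to $\theta_t\ell_je^{\mathrm i\omega_jt}$ gives a trajectory
$$w^j_t=\theta_ta_je^{\mathrm i\omega_jt}+O(\delta),\tag{7}$$
uniformly in $t$. It vanishes for $t<0$. The error is zero whenever $\theta$ has been constant over the memory of $M$.

In the mean-square case, let $\theta$ eventually equal one and use $\mathrm{Re}\sum_jw^j$. Cross terms between frequencies average to zero, so this experiment is admissible and has limiting Gram matrix $\Gamma$.

In the hard case, put $p_j=\|a_j\|_{\mathbb W}^2/\sum_l\|a_l\|_{\mathbb W}^2$. Then $\|a_j/\sqrt{p_j}\|_{\mathbb W}<1$. Play the sinusoids with these amplitudes one after another, periodically, for the time fractions $p_j$. Fade each in and out by (7). For small $\delta$ the experiment is safe, and as the period grows its Gram matrix tends to $\Gamma$. ∎

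## Appendix B. Proof of Lemma 2

The integrand in (6) lies in the convex cone generated by the matrices $G(\omega,a)$, so $\Gamma_Q$ lies in its closure. Parseval's identity gives $\mathrm{tr}(Q[\Gamma_Q]_0)=(\sqrt{mL}+2n)/\beta=1$.

For the remaining claim, change coordinates so that $Q=I$. We adapt the Hankel-operator argument of [9] to a two-sided filter.

Fix $z$. Let $\mathcal Z$ be the filter $w\mapsto(z^\top\varphi_s)_{s\in\mathbb Z}$, with symbol $Z(\omega)$. The orthogonal projector $\Pi$ of $\ell^2$ onto $\mathcal B$ has the smooth symbol $M(M^*M)^{-1}M^*$. Thus $\mathcal Z\Pi$ has a symbol $h(\omega)=\sum_th_te^{\mathrm i\omega t}$ with summable coefficients, and its block $(s,\tau)$ is $h_{\tau-s}$. Since $hM=ZM$, every bounded trajectory satisfies $z^\top\varphi_0=\sum_th_tw_t$. It remains to bound $\sum_t\|h_t\|$.

A trajectory with $x_0=0$ is the sum of two such trajectories, supported on $t<0$ and on $t\ge0$. Hence
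$$\Pi=\Pi_-+\Pi_++\sum_je^je^{j*},$$
where $\Pi_-$ and $\Pi_+$ project onto subspaces supported on $t<0$ and $t\ge0$.

If $s\ge0>\tau$, then row $s$ of $\mathcal Z\Pi_-$ and column $\tau$ of $\Pi_+$ vanish. If $s\le-L$ and $\tau\ge0$, the same holds with the signs exchanged. In both cases,
$$\|h_{\tau-s}\|\le\sum_j|(\mathcal Ze^j)_s|\,\|e^j_\tau\|.\tag{8}$$

For $\iota\in\{0,1\}$, consider the pairs
$$(s,\tau)=(l+\iota,\,-1-l)\quad\text{and}\quad(s,\tau)=(-L-\iota-l,\ l),\qquad l\ge0.$$
For fixed $\iota$, no row $s$ and no column $\tau$ occurs twice. By Cauchy–Schwarz, the sum of (8) over these pairs is at most $\sum_j\|\mathcal Ze^j\|$. For both values of $\iota$ together, the lags $\tau-s$ cover all $t<0$ and all $t\ge L$.

With $\|h\|_2^2=\sum_t\|h_t\|^2$, the remaining $L$ lags contribute at most $\sqrt L\|h\|_2$. Therefore
$$\Big(\sum_t\|h_t\|\Big)^2\le\Big(\sqrt L\|h\|_2+2\sum_j\|\mathcal Ze^j\|\Big)^2\le\beta\Big(\sqrt{L/m}\,\|h\|_2^2+2\sum_j\|\mathcal Ze^j\|^2\Big),$$
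again by Cauchy–Schwarz. Since $\|h(\omega)\|^2=\sum_j|Z(\omega)a_j(\omega)|^2$, Parseval's identity shows that the right-hand side is $\beta^2z^\top\Gamma_Qz$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* For a strictly positive probability vector $\lambda$, put $Q(\lambda)=\sum_k\lambda_kg_kg_k^\top\succ0$. Safe trajectories satisfy $\|w_t\|_{Q(\lambda)}\le1$. By Lemma 2, every matrix in the convex hull $\mathcal C$ of the $\Gamma_{Q(\lambda)}$ satisfies (5) with $\kappa=\beta^2$.

Let $P_k(\Gamma)=g_k^\top[\Gamma]_0g_k\ge0$. Then $\sum_k\lambda_kP_k(\Gamma_{Q(\lambda)})=1$. For an arbitrary probability vector $\lambda$, apply this identity to $(1-\epsilon)\lambda+\epsilon\mathbf 1/r$ and let $\epsilon\to0$. This gives $\inf_{\mathcal C}\sum_k\lambda_kP_k\le1$.

The simplex is compact, so the minimax theorem yields $\inf_{\mathcal C}\max_kP_k\le1$. Choose $\Gamma\in\mathcal C$ with $\max_kP_k(\Gamma)<1+\epsilon$. Then $\Gamma/(1+\epsilon)\in\mathcal G_{\mathrm{ms}}$, and Lemma 1 gives $\kappa_{\mathrm{ms}}\le(1+\epsilon)\beta^2$. ∎

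*Corollary 1.* The preceding proof and Appendix A provide $\Gamma=\sum_jG(\omega_j,a_j)$, with distinct frequencies in $(0,\pi)$ and strict mean-square constraints, such that $\mathrm{pk}(z)^2\le\kappa\rho^2z^\top\Gamma z$. With independent uniform phases $\vartheta_j$ and the trajectories (7), put
$$\bar w=\rho\,\mathrm{Re}\sum_je^{\mathrm i\vartheta_j}w^j,\qquad v_t=\bar u_t-K\bar\xi_t .$$
Then $w=\bar w+\tilde w$, where $\tilde w$ is the closed-loop response to the disturbances.

We have $\mathrm E\,e^{b\cos\vartheta_j}\le e^{b^2/4}$ for real $b$. For small $\delta$ in (7), it follows that $g_k^\top\bar w_t$ has variance proxy $\rho^2$. By independence, $g_k^\top w_t$ has proxy $\rho^2+\sigma^2$, and the Chernoff bound gives (a).

Given the phases, the entries of the cross term in $T^{-1}H_TH_T^\top$ have variance proxy $O(1/T)$, because $\bar w$ is bounded and the closed loop is stable. They tend to zero almost surely. By the ergodic theorem,
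$$T^{-1}H_TH_T^\top\to\rho^2\Gamma+\tilde\Gamma,$$
where $\tilde\Gamma$ is the stationary covariance of the windows of $\tilde w$. Each of these windows has covariance at most $\tilde\Gamma$, so almost surely all columns of $H_T$ lie in the image of the limit. For every $\epsilon>0$, we thus eventually have $T^{-1}H_TH_T^\top\succeq(1-\epsilon)\rho^2\Gamma$. Now (3) gives (b). ∎

## Appendix D. Proof of Theorem 2

We start from the classical extremal example for the inequality of [9], an all-pass filter with widely separated poles:
$$b(\zeta)=\prod_{k=1}^n\frac{a_k\zeta-1}{\zeta-a_k}=\sum_{t\ge0}b_t\zeta^{-t},\qquad a_k=1-\delta^{2k}.$$
All limits below are for $\delta\to0$. We need three properties.

First, $b_0\to1$. Second, $b(1+\delta^{2j+1})\to(-1)^j$ for $j=0,\dots,n$. The variation of $b$ on $(1,\infty)$ is at most $\sum_{t\ge1}|b_t|$, so this sum is at least $2n-o(1)$. Third, on the unit circle the $k$th factor differs from one by at most $2(1-a_k)/|\zeta-a_k|$, and $|\zeta-1|\le2|\zeta-a_k|$. Therefore
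$$\max_{|\zeta|=1}|\zeta-1|\,|b(\zeta)-1|\le4\sum_k(1-a_k)\to0.\tag{9}$$

Let $y$ be the response of $b-1$ to the mean input $\mathbf 1^\top u/m$. This system has order $n$. Impose $\|u\|_\infty\le1$, and choose the output bound so large that it is inactive.

Put $N=mL$. Let $S$ be a random variable with $\mathrm ES^2=N$, supported on the nonnegative integers of the same parity as $N$ that are nearest to $\sqrt N$ from below and above. Its variance is at most one, and it is zero if $N$ is a square. Hence $\mathrm ES\ge s$.

Given $S$, draw $\varsigma=\mathrm{col}(\varsigma_0,\dots,\varsigma_{L-1})\in\{\pm1\}^N$ uniformly among the vectors with sum $S$. Exchangeability and $\mathrm ES^2=N$ imply $\mathrm E\varsigma\varsigma^\top=I$. Define the random vector $z$ by
$$z^\top\varphi_t=\sum_{l<L}\varsigma_l^\top(u_{t+l}+y_t\mathbf 1).$$
The safe input with $u_l=\varsigma_l$ for $0\le l<L$ and $u_{-t}=\mathrm{sign}(b_t)\mathbf 1$ for $t\ge1$ shows that
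$$\mathrm{pk}(z)\ge N+2nS-o(1).$$

On the other hand, $\mathrm E(z^\top\varphi_t)^2=\sum_{l<L}\|u_{t+l}+y_t\mathbf 1\|^2$. The stable filter $u\mapsto u+y\mathbf 1$ has the transfer matrix $I+(b-1)\mathbf 1\mathbf 1^\top/m$, which is unitary on the circle. By (9), the filter $u\mapsto(y_{t+l}-y_t)_t$ has gain $o(1)$. Every mean-square admissible experiment therefore satisfies
$$\limsup_TT^{-1}\mathrm E\|H_T^\top z\|^2\le N+o(1),$$
with $o(1)$ independent of the experiment. Squaring (3) and taking expectations gives
$$\kappa_{\mathrm{ms}}\ge\frac{\mathrm E(N+2nS)^2}{N}-o(1)\ge N+4ns+4n^2-o(1).\qquad∎$$

## Appendix E. Proof of Proposition 1

By scaling, assume $\sum_i\mu_i(\omega)^2\le1$ for all $\omega$. We show that filtered solutions can be large on only $O(\nu)$ separated frequency sets. We then split every solution into $O(\nu+1)$ parts that are not large. The matrix in Step 2 resembles a Loewner matrix [10]. The use of rings is borrowed from nonlinear approximation [11].

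**Step 1: Filters.** A function $\phi(\omega)=\sum_t\phi_te^{\mathrm i\omega t}$ on the circle, with $\|\phi\|_{\mathrm A}=\sum_t|\phi_t|<\infty$, acts on bounded sequences by $(\phi\star s)_\tau=\sum_t\phi_ts_{\tau+t}$. Products act by composition, and $\|\cdot\|_{\mathrm A}$ is submultiplicative. Distances between frequencies are measured along the circle.

The Carlson–Beurling inequality states that $\|\phi\|_{\mathrm A}\le|\phi_0|+c(\|\phi\|_{L^2}\|\phi'\|_{L^2})^{1/2}$ for Lipschitz $\phi$. It gives two estimates.

- (F1) If $\phi$ is $\Lambda$-Lipschitz and supported in an arc of length $\delta<2\pi$, then $\|\phi\|_{\mathrm A}\le c\Lambda\delta$.
- (F2) The function that equals $(e^{\mathrm i\omega}-e^{\mathrm i\omega_0})^{-1}$ for $|\omega-\omega_0|\ge\delta$, and is interpolated linearly in between, has norm at most $c/\delta$.

The set $\mathcal S$ is compact under pointwise convergence and invariant under filters of norm at most one. Define the seminorms
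$$f_i(\phi)=\max_{s\in\mathcal S}|z_i((\phi\star s)_0)|,\qquad F(\phi)=\Big(\sum_if_i(\phi)^2\Big)^{1/2}.$$
We must prove that $F(1)\le c(\nu+1)$.

On the kernel of $(x,u)\mapsto\mathsf Ax+\mathsf Bu-e^{\mathrm i\omega}x$, we have $|z_i|\le\mu_i(\omega)|\cdot|_\circ$. Extend this restriction of $z_i$ by the Hahn–Banach theorem. Its difference from $z_i$ vanishes on the kernel, so it factors through that map. Thus there are vectors $p_i(\omega)\in\mathbb C^\nu$ with
$$\big|z_i(s_t)-p_i(\omega)^\top(x_{t+1}-e^{\mathrm i\omega}x_t)\big|\le\mu_i(\omega)\qquad(s\in\mathcal S,\ t\in\mathbb Z).\tag{10}$$

**Step 2: A rank bound.** A *ring* is a set $\mathcal R=\{\omega:r\le|\omega-o|\le R\}$ with center $o$ and radii $0\le r<R\le1/2$. Its *enlargement* is $\{\omega:r/4\le|\omega-o|\le4R\}$. Call a ring *bad* if some $\phi$ vanishing outside it has $F(\phi)>2\|\phi\|_{\mathrm A}$.

Let $\mathcal R_1,\dots,\mathcal R_N$ be bad rings with pairwise disjoint enlargements. We claim that
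$$N\le c\nu.\tag{11}$$

Choose $\phi_j$ vanishing outside $\mathcal R_j$ with $F(\phi_j)=2$ and $\|\phi_j\|_{\mathrm A}\le1$. Choose $s^{ji}\in\phi_j\star\mathcal S$ with $z_i(s^{ji}_0)=f_i(\phi_j)$. Put $\omega_j=o_j+2R_j$. For positive weights $\tau_j$, to be fixed in Step 3, define
$$X_{(k,l),(j,i)}=\sqrt{\tau_k/\tau_j}\;f_i(\phi_j)\;p_l(\omega_k)^\top\big(x^{ji}_1-e^{\mathrm i\omega_j}x^{ji}_0\big).$$
This matrix factors through $\mathbb C^\nu$, so its rank is at most $\nu$. By (10) and Cauchy–Schwarz,
$$\mathrm{Re}\,\mathrm{tr}X\ge\sum_{j,i}f_i(\phi_j)\big(f_i(\phi_j)-\mu_i(\omega_j)\big)\ge(4-2)N.$$

To bound the entries, consider the sequence $\alpha_t=p_l(\omega_k)^\top(x^{ji}_{t+1}-e^{\mathrm i\omega_k}x^{ji}_t)$. By (10), $|\alpha_t|\le f_l(\phi_j)+\mu_l(\omega_k)$ for all $t$. For $k=j$, the last factor of the entry is $\alpha_0$.

For $k\ne j$, put $D_{kj}=\mathrm{dist}(\omega_k,\mathcal R_j)>0$. By (F1), $e^{\mathrm i\omega}-e^{\mathrm i\omega_j}$ agrees on $\mathcal R_j$ with a function of norm at most $cR_j$. Multiplying by the function in (F2) gives $\psi$ with
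$$\psi=\frac{e^{\mathrm i\omega}-e^{\mathrm i\omega_j}}{e^{\mathrm i\omega}-e^{\mathrm i\omega_k}}\ \text{ on }\mathcal R_j,\qquad\|\psi\|_{\mathrm A}\le\frac{cR_j}{D_{kj}}.$$
Since $\psi\,(e^{\mathrm i\omega}-e^{\mathrm i\omega_k})\phi_j=(e^{\mathrm i\omega}-e^{\mathrm i\omega_j})\phi_j$, the last factor of the entry is $(\psi\star\alpha)_0$. Summing squares over $l$ and $i$ yields the Frobenius bound
$$\|X\|_{\mathrm F}^2\le c\Big(N+\sum_{k\ne j}t_{kj}\Big),\qquad t_{kj}=\frac{\tau_kR_j^2}{\tau_jD_{kj}^2}.$$
As $|\mathrm{tr}X|^2\le\nu\|X\|_{\mathrm F}^2$, claim (11) follows once we find weights with $\sum_{k\ne j}t_{kj}\le10N$.

**Step 3: The weights.** Let $I_j=\{|\omega-o_j|\le4R_j\}$, and call $\{|\omega-o_j|<r_j/4\}$ the *hole* of $j$. Suppose $j\ne k$ and $R_j\le R_k$. Each of the two arcs that form the enlargement of $\mathcal R_k$ is too long to fit into the hole of $j$. Hence $I_j$ misses that enlargement. It therefore lies in the hole of $k$ or is disjoint from $I_k$.

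The rings thus form a forest. Write $j\prec k$ if $I_j$ lies in the hole of $k$, and set
$$\pi_j=\prod_{k\succ j}R_k/r_k,\qquad\tau_j=R_j/\pi_j .$$
The children $j$ of $k$ satisfy $\sum8R_j\le r_k/2$, and hence $\sum R_j\pi_j\le R_k\pi_k/16$. Summing over generations gives
$$\sum_{j\preceq k}R_j\pi_j\le2R_k\pi_k.\tag{12}$$
We have $t_{kj}=R_kR_j\pi_j/(\pi_kD_{kj}^2)$, and we distinguish three cases.

*Case $j\prec k$.* Here $D_{kj}\ge R_k$, so $t_{kj}\le R_j\pi_j/(R_k\pi_k)$. By (12), these terms sum to at most $2N$.

*Case $k\prec j$.* Here $D_{kj}\ge3r_j/4$ and $\pi_k\ge\pi_jR_j/r_j$, so $t_{kj}\le2R_k\pi_k/(R_j\pi_j)$. These terms sum to at most $4N$.

*Incomparable case.* Here $k\preceq a$ and $j\preceq b$ for distinct siblings $a,b$, where roots count as siblings. Then $\pi_a=\pi_b\le\pi_k$. Also $|o_a-o_b|\ge4R_a+4R_b$, which implies $D_{kj}\ge|o_a-o_b|/2$. Hence
$$t_{kj}\le\frac4{|o_a-o_b|^2}\cdot\frac{R_k\pi_k}{\pi_a}\cdot\frac{R_j\pi_j}{\pi_b}.$$
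By (12), the pair $(a,b)$ contributes at most $16R_aR_b/|o_a-o_b|^2$. On $I_b$, we have $4R_a\le|\omega-o_a|\le2|o_a-o_b|$. The contribution is therefore at most $8R_a\int_{I_b}|\omega-o_a|^{-2}d\omega$. The arcs $I_b$ are disjoint, so the sum over $b$ is at most $4$. These terms sum to at most $4N$, which proves (11).

**Step 4: Piercing.** We use the following theorem [12]. If a finite family of unions of at most two compact real intervals has no $N+1$ pairwise disjoint members, then some set of at most $8N$ points meets every member.

Cut the circle at $\pi$ and apply this theorem to the enlargements of bad rings that miss $\pi$. By compactness of the circle, the conclusion extends from finite subfamilies to the whole family. Add eight equally spaced points, including $\pi$. We obtain a set $E$ with $|E|\le c(\nu+1)$ such that
$$F(\phi)\le2\|\phi\|_{\mathrm A}\quad\text{if $\phi$ vanishes outside a ring whose enlargement misses $E$.}\tag{13}$$

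Call $\phi$ *elementary* if, for some $\delta\le1$, it is $16/\delta$-Lipschitz and supported in an arc of length at most $\delta$ whose distance from $E$ is at least $\delta/8$. Split such a function using at most $66$ hat functions of half-width $\delta/64$ that sum to one on the arc. Each part satisfies (13), with inner radius zero. By (F1), every elementary function has $F(\phi)\le c$.

**Step 5: A partition of unity.** A *gap* $\Delta$ is a closed arc between consecutive points of $E$. Its length $|\Delta|$ is less than one. Fix $\eta>0$ below all gap lengths. For $\delta\ge\eta$, let $E_\delta$ be the union of $E$ and all gaps of length at most $\delta$.

A *cluster* is a connected component, other than the whole circle, of some $E_\delta$. Clusters are nested or disjoint, so there are at most $2|E|$ of them. A cluster $J$, of length $|J|$, is a component exactly for $\delta$ in an interval $[b_J,d_J)$. Here $d_J$ is the length of its shorter adjacent gap.

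Let $\theta$ equal $1$ on $[0,1/8]$, vanish on $[1/4,\infty)$, and be affine in between. Put $\chi_{J,\delta}=\theta(\mathrm{dist}(\cdot,J)/\delta)$. Let $\psi_\Delta$ equal $1-\theta(\mathrm{dist}(\cdot,E)/|\Delta|)$ on $\Delta$ and vanish elsewhere. Then
$$1=\sum_{e\in E}\chi_{\{e\},\eta}+\sum_\Delta\psi_\Delta+\sum_J\big(\chi_{J,d_J}-\chi_{J,b_J}\big).\tag{14}$$
To check this, take $\omega\in\Delta$ at distance $\varrho$ from its nearest endpoint $e$. Only clusters that contain $e$ but not $\Delta$ contribute to the last sum, which telescopes to $\theta(\varrho/|\Delta|)-\theta(\varrho/\eta)$. The first two sums equal $\theta(\varrho/\eta)$ and $1-\theta(\varrho/|\Delta|)$.

We now bound $F$ on each sum in (14).

*First sum.* For $\omega_0\in E$, (F1) gives $\|\chi_{\{\omega_0\},\eta}\|_{\mathrm A}\le c$ and $\|(e^{\mathrm i\omega}-e^{\mathrm i\omega_0})\chi_{\{\omega_0\},\eta}\|_{\mathrm A}\le c\eta$. As $\eta\to0$, every limit point of solutions in $\chi_{\{\omega_0\},\eta}\star\mathcal S$ is thus a sinusoid of frequency $\omega_0$ in $c\mathcal S$. Hence $\limsup_{\eta\to0}f_i(\chi_{\{\omega_0\},\eta})\le c\mu_i(\omega_0)$. For small $\eta$, the first sum contributes at most $c|E|$.

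*Second sum.* Each $\psi_\Delta$ is elementary, so this sum contributes at most $c|E|$.

*Third sum.* Fix $J$, and put $\delta_1=\max\{b_J,16|J|\}$ and $\delta_2=d_J/2$. If $\delta_1<\delta_2$, then $\chi_{J,\delta_2}-\chi_{J,\delta_1}$ is supported in the ring around the midpoint of $J$ with radii
$$r=|J|/2+\delta_1/8,\qquad R=|J|/2+\delta_2/4 .$$
Since $r/4>|J|/2$ and $4R<d_J$, its enlargement misses $E$. By (F1) and (13), this difference has $F\le c$, however large $\delta_2/\delta_1$ is.

Cover the rest of $[b_J,d_J]$ by consecutive steps $[\delta,\delta']$ with $\delta'\le2\delta$. Each difference $\chi_{J,\delta'}-\chi_{J,\delta}$ is a sum of two elementary functions. The number of steps needed is at most
$$2+\log_2\frac{\min\{d_J,\delta_1\}}{b_J}\le2+c\int_{b_J}^{d_J}\frac{|J|}{\delta^2}\,d\delta .$$
The components of $E_\delta$ have total length $\sum_{|\Delta|\le\delta}|\Delta|$. Therefore
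$$\sum_J\int_{b_J}^{d_J}\frac{|J|}{\delta^2}\,d\delta\le\sum_\Delta\int_{|\Delta|}^\infty\frac{|\Delta|}{\delta^2}\,d\delta=|E|.$$
The third sum thus also contributes at most $c|E|$. Altogether, $F(1)\le c|E|\le c(\nu+1)$. ∎

## Appendix F. Proofs of Theorems 3 and 4

In both proofs we apply Proposition 1 with $|s_t|_\circ=\|w_t\|_{\mathbb W}$. Observability gives the required uniform boundedness.

*Theorem 3.* The first inclusion is clear. For fixed $z$, the scalar $z^\top\varphi_{t-L+1}$ is the output of an FIR filter driven by $w$. This filter has a nilpotent realization with $L-1$ states. Append these states to (2), so that $\nu=n+L-1$. Proposition 1 with one functional gives
$$\mathrm{pk}(z)\le c(n+L)\max_{\varphi\in\mathbb S}z^\top\varphi.$$
Since $\mathbb S$ is compact, the second inclusion follows by separation.

For the growth in $n$, take the system of Appendix D with $m=1$. The functional $u_0+y_0$ has peak at least $2n+1-o(1)$, and is at most one on $\mathbb S$.

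For the growth in $L$, take $m=L$ inputs with $\|u\|_1\le1$ and zero output. The functional $\sum_{t<L}[u_t]_{t+1}$ has peak $L$. It is at most two on $\mathbb S$, because the real and imaginary parts of the input amplitude both lie in the unit $\ell^1$ ball. ∎

*Theorem 4, first bound.* Use the state $(x_t,u_t,\dots,u_{t+L-2})$ and the input $u_{t+L-1}$. Then $\nu+1\le n+mL$, and $\varphi_t$ is a linear function of $s_t$.

The theorem of Kiefer and Wolfowitz [3] provides, on any compact set spanning a real $d$-dimensional space, a probability measure such that $\max f^2\le d\,\mathrm Ef^2$ for all linear $f$. Apply it to the $\|\cdot\|_{\mathbb W}$-unit ball of $\mathcal V_\omega$, with $d=2m$, and to the real and imaginary parts of $z_i^\top a^{[\omega]}$. This gives
$$\sum_i\mu_i(\omega)^2\le4m\max_{\Gamma\in\mathcal G_{\mathrm h}}\sum_iz_i^\top\Gamma z_i .$$
By Proposition 1, with $\kappa=c\,m(n+mL)^2$, every finite family $(z_i)$ satisfies
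$$\max_{\Gamma\in\mathcal G_{\mathrm h}}\sum_i\big(\kappa z_i^\top\Gamma z_i-\mathrm{pk}(z_i)^2\big)\ge0 .$$
Apply this to $(\sqrt{\lambda_i}z_i)$ for all probability vectors $\lambda$. By the minimax theorem, one $\Gamma\in\mathcal G_{\mathrm h}$ satisfies the inequality in (5) for every $z_i$ of the family. By compactness, one $\Gamma\in\mathcal G_{\mathrm h}$ satisfies it for all $z$. Lemma 1 gives $\kappa_{\mathrm h}\le\kappa$.

*Theorem 4, second bound.* John's theorem [13] gives $Q\succ0$ with $\|w\|_Q\le\|w\|_{\mathbb W}\le\sqrt q\,\|w\|_Q$ on $\mathbb R^q$. The right inequality says that $g_kg_k^\top\preceq qQ$, so it extends to $\mathbb C^q$.

By Lemma 2, $\Gamma_Q$ is a limit of sums $\sum_jG(\omega_j,a_j)$ with $\sum_j\|a_j\|_Q^2\to2$. Hence $\Gamma_Q/(2q)\in\mathcal G_{\mathrm h}$. By the left inequality and Lemma 2, this matrix satisfies (5) with $\kappa=2q\beta^2$. Lemma 1 completes the proof. ∎
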